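\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{propo}{Proposition}
\newtheorem{theo}{Theorem}
\newtheorem{define}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Lhat}{\widehat{L}}
\newcommand{\Phit}{\widetilde{\Phi}}
\newcommand{\Fbar}{\overline{F}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\maxnorm}[1]{\lVert #1\rVert_{2,\infty}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Optimization and Generalization\\ Bounds for Multi-head Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

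\begin{abstract}
Deora, Ghaderi, Taheri and Thrampoulidis proved that gradient descent on an attention layer with sufficiently many heads trains and generalizes at the rates known for logistic regression. We give a short, self-contained proof. It rests on one observation: for any two parameter vectors, there is a \emph{linear} model whose empirical loss equals that of the attention model at both points, and whose loss gradient is nearly the same there. Descent, convergence and stability then follow from their convex counterparts, with no need to control the loss between the two points. The resulting theorems have weaker hypotheses and smaller constants than the original ones. In particular, the number of heads and the step-size no longer depend explicitly on the token dimension.
\end{abstract}

\section{Introduction}\label{sec:intro}

Self-attention is the defining layer of the Transformer, and training even one such layer is a non-convex problem. \citet{deora} obtained finite-time guarantees for it in binary classification. Suppose some target parameter at distance $D$ from initialization has small training loss, and the number of heads is at least of order $D^6$. They show that $K$ steps of gradient descent (GD) with step-size $\eta$ on $n$ samples reach training loss $O(D^2/(\eta K))$ and expected generalization gap $O(D^2/(\eta n))$.

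Their proof follows the framework of \citet{tt}, which bounds the negative curvature of the empirical loss at a point by a small multiple of the loss at that point. To compare two parameter vectors in this way, one needs the \emph{maximum} of the loss on the segment joining them, whereas GD controls the loss only at its iterates. A separate generalized local quasi-convexity (GLQC) theorem closes this gap. It applies only to nearby points, so its hypothesis is verified three times: for the regret bound, for the bound on the iterates, and for stability. We show that this detour can be avoided.

\medskip
\noindent\textbf{Contributions.}~We reprove the two main theorems of \citet{deora}, in the setting recalled in Section \ref{sec:setup}, using only calculus.

Section \ref{sec:bounds} supplies two tools. Proposition \ref{prop:model} bounds the gradient and Hessian of the model by writing its derivatives along a line as moments of bounded random variables. This replaces several pages of entrywise Hessian calculations. Lemma \ref{lem:secant} replaces the model by its secant through two given points. The loss of the secant model is convex, and the error in its gradient involves the loss at those two points only.

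Section \ref{sec:main} states the training and generalization bounds, and Section \ref{sec:proofs} proves them. One induction takes the place of the four training lemmas of the original proof. We use no quasi-convexity theorem, no eigenvalue bounds for the non-convex loss, and no imported expansiveness or stability lemma. The shorter route also saves a factor $d^4$ in the leading term of the required number of heads, where $d$ is the token dimension, and it drops two of the four restrictions on the step-size. The appendix checks, with exact constants, that the original statements follow.

\medskip
\noindent\textbf{Related work.}~The closest works are \citet{deora} and \citet{tt}. \citet{ttm} carry the same quasi-convexity argument to deep networks. \citet{kan} prove analogous bounds for Kolmogorov--Arnold networks, controlling the eigenvalues of the loss Hessian through a double induction. Earlier stability analyses based on weak convexity \citep{rk,ljy} need polynomial width. For ReLU networks, \citet{lwyz} obtain fast rates through Rademacher complexity instead of stability.

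Several of our ingredients are known. The induction in Lemma \ref{lem:regret} is the potential argument of \citet{jt} and \citet[Lemma 5.1]{chen}, and in the latter the linearization error already multiplies the current loss. Those papers bound the test error of GD by uniform convergence. Averaging the model's Jacobian along a segment is a classical device, used for least squares by \citet{os}. Differentiating a softmax through its moments is standard for exponential families, and \citet{arda} use this covariance structure to bound derivatives of attention. The leave-one-out scheme comes from \citet{be,hrs,ly,sk}. What we believe to be new is the use of the secant model as a convex surrogate in this analysis. In particular, it gives the expansiveness bound \eqref{eq:expansive}, which involves only the losses at the endpoints and does not require them to be close.

\section{Preliminaries}\label{sec:setup}

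\noindent\textbf{Notation.}~We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\norm{\cdot}_F$ for the Frobenius norm. The symbols $\wedge$ and $\vee$ stand for minimum and maximum, and $\varphi$ is the row-wise softmax.

\medskip
\noindent\textbf{Multi-head self-attention.}~An input $X\in\R^{T\times d}$ has tokens $x_1,\dots,x_T$ as its rows. Head $h\in[H]$ has a decoder $U_h\in\R^{T\times d}$ and a key-query matrix $W_h\in\R^{d\times d}$, which together form a vector $w_h$. With $w=(w_1,\dots,w_H)$, the single-head and multi-head models are
\[
\Phi(X;U,W):=\inp{U}{\varphi(XWX^\top)X},\qquad \Phit(X;w):=\frac1{\sqrt H}\sum_{h\in[H]}\Phi(X;U_h,W_h).
\]
We set $\maxnorm{w}:=\max_h\norm{w_h}$. As in \citet{deora}, the following is assumed throughout.

\begin{assumption}[Bounded data]\label{ass:data}
There is $R\ge1$ such that, almost surely, $y\in\{\pm1\}$ and $\max_t\norm{x_t}\le R$.
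\end{assumption}

\noindent\textbf{Training.}~The logistic loss $\ell(z)=\log(1+e^{-z})$ satisfies
\begin{equation}\label{eq:loss}
0\le\ell''\le 1/4\qquad\text{and}\qquad |\ell'|=1-e^{-\ell}\le 1\wedge\ell .
\end{equation}
For IID samples $(X_i,y_i)_{i\in[n]}$, let $f_i(w):=y_i\Phit(X_i;w)$ and $\ell_i(w):=\ell(f_i(w))$. The empirical loss, the test loss and the GD iterates are
\[
\Lhat:=\frac1n\sum_{i\in[n]}\ell_i,\qquad L(w):=\E_{(X,y)}\big[\ell(y\Phit(X;w))\big],\qquad \theta_{k+1}:=\theta_k-\eta\nabla\Lhat(\theta_k).
\]
The initialization $\theta_0$ and the step-size $\eta>0$ are fixed before the sample is drawn. A \emph{partial loss} is a function $F=\frac1n\sum_{i\in I}\ell_i$ with $I\subseteq[n]$. Thus $0\le F\le\Lhat$, and $\Lhat$ is itself a partial loss.

\section{Derivative bounds and a convex surrogate}\label{sec:bounds}

For $B\ge0$, define a convex set and two constants:
\begin{equation}\label{eq:constants}
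\Cc:=\{w:\maxnorm{w}\le B\},\qquad G:=\sqrt T R\,(2R^2B+1),\qquad \kappa:=\frac{R^2G}{\sqrt H}.
\end{equation}

\begin{propo}[Model derivatives]\label{prop:model}
On $\Cc$, we have $\norm{\nabla_{w_h}\Phit}\le G/\sqrt H$ for each $h$, hence $\norm{\nabla\Phit}\le G$. Moreover, $\norm{\nabla^2\Phit}\le\kappa$.
\end{propo}

\begin{proof}
Fix a head $(U,W)$ with $\norm{U}_F\le B$ and a direction $(E,V)$ with $\norm{E}_F^2+\norm{V}_F^2=1$. Let $u_t,e_t$ be the $t$-th rows of $U,E$. Given $t$, let $\E_s$ average over an index $\tau\in[T]$ drawn with probability proportional to $\exp(x_t^\top(W+sV)x_\tau)$. The random variables
\[
a:=u_t^\top x_\tau,\qquad b:=x_t^\top Vx_\tau,\qquad c:=e_t^\top x_\tau
\]
satisfy $|a|\le R\norm{u_t}$, $|b|\le R^2\norm{V}_F$ and $|c|\le R\norm{e_t}$. Row $t$ contributes $\phi_t(s):=\E_s[a+sc]$ to $\Phi(X;U+sE,W+sV)$. For any function $z$ of $\tau$, the quotient rule gives $\frac{d}{ds}\E_s[z]=\Cov_s(z,b)$. Therefore
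\[
\phi_t'(0)=\E_0[c]+\Cov_0(a,b),\qquad \phi_t''(0)=2\Cov_0(c,b)+\E_0\big[(a-\E_0a)(b-\E_0b)^2\big].
\]
Bound each standard deviation by the largest absolute value of the variable, and use $|a-\E_0a|\le2R\norm{u_t}$. Since $\sum_t\norm{u_t}\le\sqrt TB$ and $\sum_t\norm{e_t}\le\sqrt T\norm{E}_F$, we get
\begin{align*}
\textstyle\sum_t|\phi_t'(0)|&\le\sqrt TR\,\big(\norm{E}_F+R^2B\norm{V}_F\big)\le G,\\
\textstyle\sum_t|\phi_t''(0)|&\le\sqrt TR^3\big(2\norm{E}_F\norm{V}_F+2R^2B\norm{V}_F^2\big)\le R^2G.
\end{align*}
So one head has $\norm{\nabla\Phi}\le G$ and $\norm{\nabla^2\Phi}\le R^2G$. The claims follow because each head enters $\Phit$ with weight $1/\sqrt H$ and $\nabla^2\Phit$ is block diagonal.
\end{proof}

By \eqref{eq:loss}, the functions $\ell_i$ and $L$ are therefore $G$-Lipschitz on $\Cc$, and every partial loss satisfies
\begin{equation}\label{eq:grad}
\norm{\nabla F}\le G\,(1\wedge F)\le G\sqrt F\qquad\text{on }\Cc.
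\end{equation}
The next lemma is the only tool we need for handling non-convexity.

\begin{lemma}[Secant surrogate]\label{lem:secant}
Let $F$ be a partial loss and let $u,v\in\Cc$. There is a function $\Fbar$, with $0\preceq\nabla^2\Fbar\preceq\frac{G^2}4\mathrm{Id}$ everywhere, such that at both points $w\in\{u,v\}$,
\[
\Fbar(w)=F(w)\qquad\text{and}\qquad\norm{\nabla\Fbar(w)-\nabla F(w)}\le\frac\kappa2\,\norm{u-v}\,F(w).
\]
\end{lemma}

\begin{proof}
Let $g_i:=\int_0^1\nabla f_i(u+s(v-u))\,ds$. The affine function $\bar f_i(w):=f_i(u)+\inp{g_i}{w-u}$ agrees with $f_i$ at $u$ and at $v$. So $\Fbar:=\frac1n\sum_{i\in I}\ell\circ\bar f_i$ agrees with $F$ there. Its Hessian is $\frac1n\sum_{i\in I}\ell''(\bar f_i)g_ig_i^\top$, which has the stated bounds because $\norm{g_i}\le G$. For $w\in\{u,v\}$,
\[
\nabla\Fbar(w)-\nabla F(w)=\frac1n\sum_{i\in I}\ell'(f_i(w))\,\big(g_i-\nabla f_i(w)\big).
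\]
Here $|\ell'|\le\ell$, and $\norm{g_i-\nabla f_i(w)}\le\frac\kappa2\norm{u-v}$ because $\nabla f_i$ is $\kappa$-Lipschitz on $\Cc$.
\end{proof}

\begin{coro}[Two-point inequalities]\label{cor:twopoint}
Let $F$ be a partial loss, $u,v\in\Cc$ and $\eta\le4/G^2$. Then
\begin{gather}
-\frac\kappa2F(u)\norm{u-v}^2\;\le\; F(v)-F(u)-\inp{\nabla F(u)}{v-u}\;\le\;\Big(\frac\kappa2F(u)+\frac{G^2}8\Big)\norm{u-v}^2,\label{eq:sandwich}\\
\big\|\big(u-\eta\nabla F(u)\big)-\big(v-\eta\nabla F(v)\big)\big\|\le\Big(1+\frac{\eta\kappa}2\big(F(u)+F(v)\big)\Big)\norm{u-v}.\label{eq:expansive}
\end{gather}
\end{coro}

\begin{proof}
Both hold for $\Fbar$ without the $\kappa$ terms: \eqref{eq:sandwich} by Taylor's theorem, and \eqref{eq:expansive} because $\norm{\mathrm{Id}-\eta\nabla^2\Fbar}\le1$. By Lemma \ref{lem:secant}, replacing $\Fbar$ with $F$ costs at most the $\kappa$ terms.
\end{proof}

\section{Main results}\label{sec:main}

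Fix a horizon $K\ge1$. Given a target parameter $\theta$, put
\[
D:=\norm{\theta-\theta_0},\qquad B:=\maxnorm{\theta}+\sqrt3\,D,
\]
and define $\Cc$, $G$ and $\kappa$ by \eqref{eq:constants}. Both theorems have the same hypothesis:
\begin{equation}\label{eq:hyp}
\sqrt H\ge15R^2GD^2\qquad\text{and}\qquad\eta\le\frac1{5G^2}\wedge\frac{D^2}{K\Lhat(\theta)}.
\end{equation}

\subsection{Training bounds}

\begin{theo}[Training loss]\label{thm:train}
If $\theta$ satisfies \eqref{eq:hyp}, then
\[
\Lhat(\theta_K)\le\frac1K\sum_{k=1}^K\Lhat(\theta_k)\le\frac54\Lhat(\theta)+\frac{5D^2}{8\eta K}\qquad\text{and}\qquad\norm{\theta_K-\theta_0}\le3D.
\]
\end{theo}

\subsection{Generalization bounds}

Expectations are over the training set. The target may depend on that set, in which case $D$ and $G$ are random.

\begin{theo}[Generalization gap]\label{thm:gen}
Let $\theta$ be a measurable function of the training set that satisfies \eqref{eq:hyp} almost surely. Then
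\[
\E\big[L(\theta_K)-\Lhat(\theta_K)\big]\le\frac2n\,\E\Big[G^2\big(2\eta K\Lhat(\theta)+D^2\big)\Big]\le\frac2{5n}\,\E\Big[2K\Lhat(\theta)+\frac{D^2}\eta\Big].
\]
\end{theo}

These statements contain Theorems 1 and 2 of \citet{deora}. Their hypotheses imply \eqref{eq:hyp}, and each of their bounds is larger than the corresponding bound above; see Appendix \ref{app:compare}.

\subsection{Bounds under good initialization}

A suitable target exists under the following conditions, which are due to \citet{deora}.

\begin{define}[Good initialization]\label{def:good}
Let $B_2,B_\Phi\ge1$ and $\gamma>0$ be constants. Call $\theta_0$ \emph{good} for the training set if $\maxnorm{\theta_0}\le B_2$ and there is $\theta_\star$ of norm $\sqrt2$ such that $|f_i(\theta_0)|\le B_\Phi$ and $\inp{\nabla f_i(\theta_0)}{\theta_\star}\ge\gamma$ for all $i\in[n]$.
\end{define}

\begin{coro}[Polylogarithmically many heads]\label{cor:good}
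Let $\theta_0$ be good almost surely. Put $g:=(2B_\Phi+\log K)/\gamma$ and $G_\star:=\sqrt TR\,(2R^2(B_2+4g)+1)$. If $\sqrt H\ge30R^2G_\star g^2$ and $\eta\le1/(5G_\star^2)$, then
\[
\Lhat(\theta_K)\le\frac5{4K}+\frac{5g^2}{4\eta K}\quad\text{almost surely},\qquad\text{and}\qquad\E\big[L(\theta_K)-\Lhat(\theta_K)\big]\le\frac{g^2}{\eta n}.
\]
\end{coro}

This recovers their Corollary 2. The deduction is in Appendix \ref{app:good}.

\section{Proofs of the main results}\label{sec:proofs}

We use \eqref{eq:hyp} in the equivalent form $3\kappa D^2\le\frac15$, $\ \eta G^2\le\frac15$, $\ \eta K\Lhat(\theta)\le D^2$.

\subsection{Training analysis}

\begin{lemma}[Iterates and cumulative loss]\label{lem:regret}
Assume \eqref{eq:hyp}. Let $F$ be a partial loss, $w_0:=\theta_0$ and $w_{k+1}:=w_k-\eta\nabla F(w_k)$. Then for $0\le k\le K$ we have $w_k\in\Cc$ and
\begin{equation}\label{eq:potential}
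\norm{w_k-\theta}^2+\frac85\,\eta\sum_{j=0}^{k-1}F(w_j)\le D^2+2\eta k\Lhat(\theta)\le3D^2.
\end{equation}
In particular,
\begin{equation}\label{eq:budget}
\eta\kappa\sum_{j=0}^{k-1}F(w_j)\le\frac18.
\end{equation}
\end{lemma}

\begin{proof}
The second inequality in \eqref{eq:potential} holds by hypothesis. For each $k$, \eqref{eq:potential} implies \eqref{eq:budget}. It also implies $\maxnorm{w_k}\le\maxnorm{\theta}+\sqrt3D$, that is, $w_k\in\Cc$. So it suffices to prove the first inequality in \eqref{eq:potential}, which is trivial for $k=0$. Suppose it holds for some $k<K$. Using the lower bound in \eqref{eq:sandwich} with $(u,v)=(w_k,\theta)$, together with \eqref{eq:grad},
\begin{align*}
\norm{w_{k+1}-\theta}^2&=\norm{w_k-\theta}^2+2\eta\inp{\nabla F(w_k)}{\theta-w_k}+\eta^2\norm{\nabla F(w_k)}^2\\
&\le\norm{w_k-\theta}^2+2\eta F(\theta)-\eta\big(2-\kappa\norm{w_k-\theta}^2-\eta G^2\big)F(w_k).
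\end{align*}
The bracket is at least $2-\frac15-\frac15=\frac85$, and $F(\theta)\le\Lhat(\theta)$. This gives the inequality for $k+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:train}]
Apply Lemma \ref{lem:regret} with $F=\Lhat$. For $k<K$, both $\theta_k$ and $\theta_{k+1}$ lie in $\Cc$, so the upper bound in \eqref{eq:sandwich} gives
\[
\Lhat(\theta_{k+1})\le\Lhat(\theta_k)-\eta\Big(1-\frac{\eta\kappa}2\Lhat(\theta_k)-\frac{\eta G^2}8\Big)\norm{\nabla\Lhat(\theta_k)}^2\le\Lhat(\theta_k),
\]
where the bracket is positive by \eqref{eq:budget}. With \eqref{eq:potential}, this yields
\[
K\Lhat(\theta_K)\le\sum_{k=1}^K\Lhat(\theta_k)\le\sum_{k=0}^{K-1}\Lhat(\theta_k)\le\frac5{8\eta}\big(2\eta K\Lhat(\theta)+D^2\big).
\]
Finally, $\norm{\theta_K-\theta_0}\le\norm{\theta_K-\theta}+D\le(\sqrt3+1)D\le3D$.
\end{proof}

\subsection{Generalization analysis}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
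Fix a training set for which \eqref{eq:hyp} holds, and an index $i$. Let $\theta_k^{\neg i}$ be the GD iterates started at $\theta_0$ for the partial loss $F:=\Lhat-\ell_i/n$. By Lemma \ref{lem:regret}, both $\theta_k$ and $\theta_k^{\neg i}$ stay in $\Cc$ up to time $K$. Write $\delta_k:=\norm{\theta_k-\theta_k^{\neg i}}$. Since $\theta_{k+1}=\theta_k-\eta\nabla F(\theta_k)-\frac\eta n\nabla\ell_i(\theta_k)$, inequalities \eqref{eq:expansive} and \eqref{eq:grad} give, for $k<K$,
\[
\delta_{k+1}\le(1+\epsilon_k)\,\delta_k+\frac{\eta G}n\,\ell_i(\theta_k),\qquad\epsilon_k:=\frac{\eta\kappa}2\big(\Lhat(\theta_k)+F(\theta_k^{\neg i})\big).
\]
Applying \eqref{eq:budget} to each of the two runs shows that $\sum_{k<K}\epsilon_k\le\frac18$. As $\delta_0=0$, it follows that
\begin{equation}\label{eq:stability}
\norm{\theta_K-\theta_K^{\neg i}}\le e^{1/8}\,\frac{\eta G}n\sum_{k=0}^{K-1}\ell_i(\theta_k).
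\end{equation}

Now take expectations. The iterates are continuous functions of bounded data, so all losses below are integrable. The vector $\theta_K^{\neg i}$ is independent of sample $i$, so $\E[L(\theta_K^{\neg i})]=\E[\ell_i(\theta_K^{\neg i})]$. Also, for each training set, $L-\ell_i$ is $2G$-Lipschitz on $\Cc$. Hence
\[
\E\big[(L-\ell_i)(\theta_K)\big]=\E\big[(L-\ell_i)(\theta_K)-(L-\ell_i)(\theta_K^{\neg i})\big]\le\E\big[2G\,\norm{\theta_K-\theta_K^{\neg i}}\big].
\]
Average over $i$, then apply \eqref{eq:stability} and \eqref{eq:potential}:
\[
\E\big[L(\theta_K)-\Lhat(\theta_K)\big]\le\frac{2e^{1/8}}n\,\E\Big[G^2\eta\sum_{k=0}^{K-1}\Lhat(\theta_k)\Big]\le\frac{5e^{1/8}}{4n}\,\E\Big[G^2\big(2\eta K\Lhat(\theta)+D^2\big)\Big].
\]
The theorem follows from $\frac54e^{1/8}<2$ and $G^2\le1/(5\eta)$.
\end{proof}

\begin{rem}[Fewer heads for targets with bounded heads]\label{rem:fewer}
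Both theorems also hold with $B:=1+(\maxnorm{\theta}\vee\maxnorm{\theta_0})$. The value of $B$ served only to place $\theta$ and the iterates of Lemma \ref{lem:regret} in $\Cc$. For the iterates, we can instead track each head separately, as \citet{jt} do for neurons. Once $w_0,\dots,w_{k-1}\in\Cc$, the induction gives \eqref{eq:potential} and \eqref{eq:budget} at step $k$. The per-head bound of Proposition \ref{prop:model} and $G/\sqrt H\le\kappa$ then give
\[
\maxnorm{w_k-\theta_0}\le\frac{\eta G}{\sqrt H}\sum_{j=0}^{k-1}F(w_j)\le\frac18,
\]
so $w_k\in\Cc$. When $\maxnorm{\theta}$ and $\maxnorm{\theta_0}$ are $O(1)$, an order of $TR^{10}D^4$ heads is therefore enough, compared with $d^4TR^{10}D^6$ in \citet{deora}.
\end{rem}

\section{Concluding remarks}\label{sec:conclusion}

Each step of the analysis compares just two points: an iterate with the target, with the next iterate, or with its leave-one-out counterpart. A convex loss that is exact at those two points is therefore all that is needed. The architecture enters only through Proposition \ref{prop:model}, and Theorems \ref{thm:train} and \ref{thm:gen} use the loss only through the inequalities in \eqref{eq:loss}. The same proof thus applies to any smooth model with a bounded gradient and a small Hessian near the target. Like the original argument, it needs $\kappa D^2$ to be small. It does not address the question, raised by \citet{deora}, of targets large enough to saturate the softmax.

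\begin{thebibliography}{99}

\bibitem[Arda et~al.(2026)]{arda}
E.~Arda, S.~Cayci, and A.~Eryilmaz.
Finite-time analysis of gradient descent for shallow Transformers.
In \emph{AISTATS}, 2026. arXiv:2601.16514.

\bibitem[Bousquet \& Elisseeff(2002)]{be}
O.~Bousquet and A.~Elisseeff.
Stability and generalization.
\emph{Journal of Machine Learning Research}, 2:499--526, 2002.

\bibitem[Chen et~al.(2021)]{chen}
Z.~Chen, Y.~Cao, D.~Zou, and Q.~Gu.
How much over-parameterization is sufficient to learn deep ReLU networks?
In \emph{ICLR}, 2021. arXiv:1911.12360.

\bibitem[Deora et~al.(2024)]{deora}
P.~Deora, R.~Ghaderi, H.~Taheri, and C.~Thrampoulidis.
On the optimization and generalization of multi-head attention.
\emph{Transactions on Machine Learning Research}, 2024. arXiv:2310.12680.

\bibitem[Hardt et~al.(2016)]{hrs}
M.~Hardt, B.~Recht, and Y.~Singer.
Train faster, generalize better: Stability of stochastic gradient descent.
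In \emph{ICML}, 2016.

\bibitem[Ji \& Telgarsky(2020)]{jt}
Z.~Ji and M.~Telgarsky.
Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks.
In \emph{ICLR}, 2020.

\bibitem[Lei \& Ying(2020)]{ly}
Y.~Lei and Y.~Ying.
Fine-grained analysis of stability and generalization for stochastic gradient descent.
In \emph{ICML}, 2020.

\bibitem[Lei et~al.(2022)]{ljy}
Y.~Lei, R.~Jin, and Y.~Ying.
Stability and generalization analysis of gradient methods for shallow neural networks.
In \emph{NeurIPS}, 2022. arXiv:2209.09298.

\bibitem[Lei et~al.(2026)]{lwyz}
Y.~Lei, P.~Wang, Y.~Ying, and D.-X. Zhou.
Optimization and generalization of gradient descent for shallow ReLU networks with minimal width.
\emph{Journal of Machine Learning Research}, 27(34):1--35, 2026.

\bibitem[Oymak \& Soltanolkotabi(2019)]{os}
S.~Oymak and M.~Soltanolkotabi.
Overparameterized nonlinear learning: Gradient descent takes the shortest path?
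In \emph{ICML}, 2019.

\bibitem[Richards \& Kuzborskij(2021)]{rk}
D.~Richards and I.~Kuzborskij.
Stability \& generalisation of gradient descent for shallow neural networks without the neural tangent kernel.
In \emph{NeurIPS}, 2021. arXiv:2107.12723.

\bibitem[Schliserman \& Koren(2022)]{sk}
M.~Schliserman and T.~Koren.
Stability vs implicit bias of gradient methods on separable data and beyond.
In \emph{COLT}, 2022. arXiv:2202.13441.

\bibitem[Taheri \& Thrampoulidis(2024)]{tt}
H.~Taheri and C.~Thrampoulidis.
Generalization and stability of interpolating neural networks with minimal width.
\emph{Journal of Machine Learning Research}, 25(156):1--41, 2024. arXiv:2302.09235.

\bibitem[Taheri et~al.(2025)]{ttm}
H.~Taheri, C.~Thrampoulidis, and A.~Mazumdar.
Sharper guarantees for learning neural network classifiers with gradient methods.
In \emph{ICLR}, 2025. arXiv:2410.10024.

\bibitem[Wang et~al.(2026)]{kan}
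P.~Wang, J.~Zhou, P.~Liznerski, and M.~Kloft.
Optimization, generalization and differential privacy bounds for gradient descent on Kolmogorov--Arnold networks.
In \emph{ICML}, 2026. arXiv:2601.22409.

\end{thebibliography}

\appendix

\section{Recovering the original statements}\label{app:compare}

\citet{deora} give their two theorems with exact constants in their appendix. With $B':=\maxnorm{\theta}+3D$, the hypotheses are
\[
\sqrt H\ge C\,d\sqrt{Td}\,R^3\big(3\sqrt dR^2B'+1\big)D^2,\qquad
\eta\le1\wedge\frac1\rho\wedge\frac{D^2}{K\Lhat(\theta)}\wedge\frac{D^2}{\Lhat(\theta_0)},
\]
where $C=36$ for training, $C=256$ for generalization, and
\[
\rho=\Big(\frac{2d\sqrt{Td}\,R^3}{\sqrt H}+\frac{TR^2}4\Big)\alpha^2,\qquad
\alpha=3d^{3/2}R^2\cdot\sqrt TR\,\big(3R^2B'+2\big).
\]
We have $B'\ge B$ and $d,T,R\ge1$. So the condition on $H$ gives $\sqrt H\ge36R^2GD^2$. Also $\alpha\ge\frac92G$, whence $\rho\ge\alpha^2/4\ge5G^2$. Thus \eqref{eq:hyp} holds. Their bounds on the averaged training loss, the distance from initialization and the generalization gap are, in that order,
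\[
2\Lhat(\theta)+\frac{5D^2}{4\eta K},\qquad 4D,\qquad\frac4n\,\E\Big[2K\Lhat(\theta)+\frac{9D^2}{4\eta}\Big].
\]
Each exceeds the corresponding bound in Theorems \ref{thm:train} and \ref{thm:gen}.

Their main text abbreviates the hypotheses to
\[
\sqrt H\gtrsim d^2T^{1/2}R^5\maxnorm{\theta}D^3,\qquad\rho\gtrsim d^{9/2}T^{3/2}R^{13}\maxnorm{\theta}^2D^2.
\]
When $\maxnorm{\theta},D\ge1$ we have $G\le7\sqrt TR^3\maxnorm{\theta}D$, so these forms also imply \eqref{eq:hyp}. Some such lower bound is implicit in the abbreviation, since both right-hand sides vanish at $\theta=0$. Indeed, take $T=d=H=K=n=1$, $X_1=R>8$, $y_1=1$, $\theta_0=(U,W)=(0,1)$, $\theta=0$ and $\eta=1$. Then $\norm{\theta_1-\theta_0}=R/2>4D$.

The exact form of their Corollary 2 assumes the first displayed condition on $H$, and $\eta\le1/\rho$, with $(C,B',D)$ replaced by $(256B_2,\,B_2+4g,\,g)$. The same comparison gives $\sqrt H\ge256R^2G_\star g^2$ and $\rho\ge5G_\star^2$, so Corollary \ref{cor:good} applies. Its bounds are below theirs, which are $\frac2K+\frac{5g^2}{4\eta K}$ and $\frac{17g^2}{\eta n}$.

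\section{Proof of Corollary \ref{cor:good}}\label{app:good}

We use the target of \citet{deora}, namely $\theta:=\theta_0+g\theta_\star$. To make it measurable, take for $\theta_\star$ the vector of norm $\sqrt2$ with the largest margin, which is unique. Then $D^2=2g^2$ and $B\le B_2+(\sqrt2+\sqrt6)g\le B_2+4g$, so $G\le G_\star$. Hence $\kappa D^2\le\frac1{15}$ and $\eta G^2\le\frac15$. Both $\theta_0$ and $\theta$ lie in $\Cc$, so Taylor's theorem and Proposition \ref{prop:model} give
\[
f_i(\theta)\ge-B_\Phi+\gamma g-\frac{\kappa D^2}2\ge\log K\qquad\text{for all }i\in[n].
\]
Thus $K\Lhat(\theta)\le K\log(1+1/K)\le1$. Moreover, $\gamma\le\sqrt2G$ by Cauchy--Schwarz, so $g^2\ge4/\gamma^2\ge2/G^2\ge10\eta$. It follows that $\eta K\Lhat(\theta)\le D^2$, and \eqref{eq:hyp} holds. Theorem \ref{thm:train} gives the training bound. Theorem \ref{thm:gen} bounds the gap by $\frac2{5n}(2+2g^2/\eta)\le g^2/(\eta n)$. \qed

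\end{document}
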